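\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\xs}{x^{\star}}
\newcommand{\hx}{\hat{x}}

\begin{document}
\title{The price of convex regularisation in low-photon imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-photon images are commonly restored by minimising the Poisson negative log-likelihood plus a convex regulariser. We determine how accurate this procedure can be when the regulariser is arbitrary. Consider denoising images with $n$ pixels, at most $\tau\in[1/n,n]$ expected photons per pixel, and total variation at most $\tau\sqrt n$. Up to logarithmic factors, the smallest worst-case mean square error (relative to $\tau^2$) over all convex regularisers is
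\[
(n\tau)^{-1/2}+\min\{n^{-3/7}\tau^{-2/7},\ n^{-1/4}\tau^{-1}\},
\]
while the minimax rate is $(n\tau)^{-1/2}$. Thus, unlike in Gaussian noise, every convex regulariser is polynomially suboptimal when $\tau=n^{\alpha}$ with $-1/3<\alpha<1/2$. The lower bound also covers plug-and-play fixed points with firmly non-expansive denoisers. For fixed $\tau$ it persists, up to a logarithm, under blur of bounded radius, under binomial noise with suitably bounded estimates, and under an oracle choice among polynomially many regularisers. Finally, if the Poisson likelihood is smoothed by an offset proportional to $\tau$, a device used for computational reasons, then a convex regulariser attains the minimax denoising rate up to logarithms.
\end{abstract}

{\footnotesize\noindent\textbf{Key words.} Low-photon imaging, Poisson noise, maximum-a-posteriori estimation, convex regularisation, monotone operators, minimax rates.}

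\section{Introduction}

In fluorescence microscopy, astronomy, emission tomography and single-photon imaging, the data are photon counts, often only a few per pixel. The standard way to restore such data has two ingredients. The first is the exact Poisson or binomial likelihood. The second is a log-concave prior, that is, a convex regulariser. The maximum-a-posteriori (MAP) estimate then solves a convex problem, for which reliable algorithms exist \cite{PIDAL,SPIRAL}.

Melidonis, Dobson, Altmann, Pereyra and Zygalakis \cite{Mel} developed reflected Langevin samplers for this class of models. Two features of their work prompt our questions. First, MAP estimation with a total-variation prior does comparatively poorly in their experiments when the data are weak, and they point to learned priors as a next step. Would a better convex regulariser, designed or learned, make MAP estimation as accurate as the data allow? Second, the gradient of the log-likelihood explodes at zero intensity, so they add an offset $b>0$ to the intensities. They treat $b$ as a source of bias and prove that the exact model is recovered in the limit. Is the exact model the statistically better one?

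For Gaussian noise the first question has a positive answer, since total-variation denoising is minimax up to logarithms over images of bounded variation \cite{HR,SWT}. We show that for photon counts, with the same worst-case criterion, both questions have negative answers for MAP estimation. In Poisson denoising with a peak of one photon per pixel, the best convex regulariser has risk $n^{-3/7}$ and the minimax risk is $n^{-1/2}$, both up to logarithms. We find the corresponding rate at every peak intensity between $1/n$ and $n$. An offset proportional to the peak intensity closes the gap.

The cause is a simple rigidity property. If $M$ additional photons can make a convex MAP estimator report intensity $I$ at a pixel, then a single photon at that pixel makes it report at least a constant multiple of $I/M$. The estimator must therefore either erase small objects, even clearly detectable ones, or respond to isolated photons in faint regions. We construct convex regularisers that make the best possible compromise.

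Section \ref{sec:problem} sets out the models and estimators. Section \ref{sec:limits} states the main results and reviews related work. Section \ref{sec:reg} constructs the optimal regularisers, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}

\subsection{Observation Models}

Images are indexed by an $L\times L$ grid, where $L\ge2$ is a power of two and $n=L^2$. For an edge $e=(j,k)$ between neighbouring pixels, put $D_ex=x_j-x_k$, and let $\TV(x)=\sum_e|D_ex|$. This is within a factor $\sqrt2$ of the isotropic total variation. Intensities are expected photon counts. The true image $\xs$ lies in
\[
\cX_\tau=\{x\in[0,\tau]^n:\ \TV(x)\le\tau L\},
\]
the usual scaling for scenes whose edges have total length comparable to the side of the image. The error of an estimate $\hx$ is
\[
\Err(\hx)=\frac{\|\hx-\xs\|^2}{n\tau^2},
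\]
the reciprocal of the peak signal-to-noise ratio. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm and $c,C$ are positive universal constants that may change from line to line.

A \emph{blur of radius $w$} is a doubly stochastic $n\times n$ matrix $A$ with $A_{ij}=0$ whenever the periodic sup-distance between $i$ and $j$ exceeds the integer $w$. Denoising is the case $A=I$. We consider independent observations
\[
y_i\sim\cP\big((A\xs)_i\big)\qquad\text{or}\qquad y_i\sim\mathcal{B}in\big(t,1-e^{-(A\xs)_i/t}\big).
\]
The second model describes single-photon detectors exposed for $t$ periods. Following \cite{Mel}, the data term may contain an offset $b\ge0$. With $z=Ax+b$, it is respectively
\[
f_y^b(x)=\sum_i\big[z_i-y_i\log z_i\big]\qquad\text{or}\qquad f_y^b(x)=\sum_i\big[z_i-y_i\log(e^{z_i/t}-1)\big].
\]
The offset does not affect the law of $y$, and $b=0$ gives the exact likelihood. In both cases
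\begin{equation}\label{eq:grad}
\nabla f_y^b(x)=A^T\big(1-y_i\psi(z_i)\big)_i,\qquad \psi(z)=\frac1z\quad\text{or}\quad\psi(z)=\frac1{t(1-e^{-z/t})}.
\end{equation}
A term with a factor $y_i=0$ is always read as zero.

\subsection{MAP estimation with convex regularisers}

\begin{definition}
A map $y\mapsto\hx(y)\in\R_+^n$, defined for all possible data, is a \emph{convex MAP estimator} if there is a convex $g:\R_+^n\to(-\infty,\infty]$ such that, for every $y$, the function $f_y^b+g$ has a finite minimum over $\R_+^n$ at $\hx(y)$. It is a \emph{monotone estimator} if $f_y^b(\hx(y))<\infty$ for all $y$ and
\begin{equation}\label{eq:mono}
\big\langle\nabla f_y^b(\hx(y))-\nabla f_{y'}^b(\hx(y')),\ \hx(y)-\hx(y')\big\rangle\le0\qquad\text{for all }y,y'.
\end{equation}
\end{definition}

The regulariser may depend on $n,\tau,b,A$ and $t$. It need not be local, smooth or computable. Every convex MAP estimator is monotone, because $-\nabla f_y^b(\hx(y))$ is a subgradient at $\hx(y)$ of $g$, extended by $+\infty$ outside $\R^n_+$. More generally, \eqref{eq:mono} holds whenever $0\in\nabla f_y^b(\hx)+\mathcal M(\hx)$ for a fixed monotone operator $\mathcal M$. This includes the plug-and-play fixed points $\hx=\mathsf D(\hx-\gamma\nabla f_y^b(\hx))$, where $\gamma>0$ and the denoiser $\mathsf D:\R^n\to\R^n_+$ is firmly non-expansive; see \cite{PRTW} for learned denoisers of this type.

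For Poisson denoising, the best risk available from convex regularisation is
\[
\mathcal R(n,\tau,b)=\inf_{\hx\ \text{convex MAP}}\ \sup_{\xs\in\cX_\tau}\E\,\Err(\hx).
\]

\section{Limits of convex regularisation}\label{sec:limits}

\subsection{A one-photon inequality}

\begin{lemma}\label{lem:one}
Let $\hx$ be a monotone estimator and $z(y)=A\hx(y)+b$. In the binomial model, assume that $z_i(y)\le t$ for all $i$ and $y$. Suppose that $y_i\ge1$.
\begin{enumerate}
\item[(a)] For all data $y'$, we have $z_i(y')\le(2\|y-y'\|_1+4)\,z_i(y)$.
\item[(b)] In the Poisson model, if $y'$ is obtained from $y$ by increasing $y_i$, then $z_i(y')/y'_i\le z_i(y)/y_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=z(y)$ and $z'=z(y')$. By \eqref{eq:grad}, condition \eqref{eq:mono} says
\begin{equation}\label{eq:mono2}
\sum_j\big(y_j\psi(z_j)-y'_j\psi(z'_j)\big)(z'_j-z_j)\le0.
\end{equation}
The function $\psi$ is decreasing, and $1\le z\psi(z)\le2$ on the relevant range. Put $m_j=\min(y_j,y_j')$. Splitting off $m_j$ in \eqref{eq:mono2} gives
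\[
\sum_jm_j\big(\psi(z_j)-\psi(z_j')\big)(z_j'-z_j)+\sum_j(y_j-m_j)\psi(z_j)z_j'\le2\|y-y'\|_1 .
\]
All terms on the left are non-negative. If $m_i\ge1$, the $i$th term of the first sum is at least $z_i'/z_i-4$. Otherwise the $i$th term of the second sum is at least $z_i'/z_i$. This proves (a).

In (b), the terms $j\ne i$ of \eqref{eq:mono2} are non-negative, so $(y_i/z_i-y_i'/z_i')(z_i'-z_i)\le0$. This gives the claim if $z_i'>z_i$. If $z_i'\le z_i$, the claim is immediate.
\end{proof}

To see where the exponent $3/7$ comes from, take $\tau=1$ and $b=0$. An image in $\cX_1$ can contain about $L/\ell$ bright squares of side $\ell$, each emitting about $\ell^2$ photons. Missing them costs $\ell/L$. Finding them forces a response of order $\ell^{-2}$ to each isolated photon. On a background slightly fainter than $\ell^{-2}$, these responses cost about $\ell^{-6}$. The two costs balance at $L^{-6/7}=n^{-3/7}$.

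\subsection{The optimal convex risk}

\begin{theorem}\label{thm:main}
Consider Poisson denoising with $1/n\le\tau\le n$ and $0\le b\le\min(1,\tau)$. Let
\[
\rho=(n\tau)^{-1/2}+\min\big\{n^{-3/7}\tau^{-2/7},\ n^{-1/4}\tau^{-1},\ (nb)^{-1/2}\big\},
\]
where the last entry is infinite if $b=0$. Then
\[
c\,\rho\le\mathcal R(n,\tau,b)\le C\rho\log^8n .
\]
The lower bound holds for the worst-case risk of every monotone estimator.
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower} for the lower bound and Section \ref{sec:param} for the upper bound.
\end{proof}

The next result identifies the benchmark and shows that an offset suffices to reach it.

\begin{theorem}\label{thm:offset}
Consider Poisson denoising with $1/n\le\tau\le n$. Every estimator has worst-case risk at least $c(n\tau)^{-1/2}$ over $\cX_\tau$. For $1/n\le b\le\tau$,
\[
\mathcal R(n,\tau,b)\le C(nb)^{-1/2}\log^7n .
\]
\end{theorem}

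\begin{proof}
Combine Lemma \ref{lem:assouad} with case (a) of Proposition \ref{prop:up1}.
\end{proof}

So the minimax rate is $(n\tau)^{-1/2}$ up to logarithms, and convex MAP estimation attains it when $b$ is a fixed fraction of $\tau$. This is the scaling of the rule in \cite{Mel}, which sets $b$ to one percent of the mean intensity. For the exact likelihood, $b=0$, there are four regimes. Up to logarithms, they are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
Peak intensity & Best convex MAP risk & Ratio to the minimax risk\\\hline
$n^{-1}\le\tau\le n^{-1/3}$ & $(n\tau)^{-1/2}$ & $1$\\
$n^{-1/3}\le\tau\le n^{1/4}$ & $n^{-3/7}\tau^{-2/7}$ & $(n\tau^3)^{1/14}$\\
$n^{1/4}\le\tau\le n^{1/2}$ & $n^{-1/4}\tau^{-1}$ & $(n/\tau^2)^{1/4}$\\
$n^{1/2}\le\tau\le n$ & $(n\tau)^{-1/2}$ & $1$\\\hline
\end{tabular}
\end{center}

\subsection{Data-driven tuning, blur and binomial noise}

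Regularisation parameters are usually estimated from the data, in \cite{Mel} by marginal likelihood. The resulting estimator need not be monotone. The gap nevertheless survives any rule for choosing among polynomially many candidates, even a rule that knows the true image.

\begin{theorem}\label{thm:tune}
Fix $\tau>0$ and $w\ge0$. There are positive constants $c,C,n_0$, depending only on $\tau$ and $w$, such that the following holds for $n\ge n_0$. Let $A$ be a blur of radius $w$, let the noise be Poisson or binomial, and let $b=0$. Let $\hx_1,\dots,\hx_K$ be monotone estimators, where $2\le K\le\exp(n^{1/7})$. In the binomial case, assume that all entries of each $A\hx_a(y)$ are at most $t$. Then
\[
\sup_{\xs\in\cX_\tau}\E\min_{a\le K}\Err(\hx_a)\ge c\,(n\log K)^{-3/7}.
\]
In the same model, an estimator based on least squares with a total-variation penalty has worst-case risk at most $Cn^{-1/2}\log^2n$.
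\end{theorem}

\begin{proof}
The two bounds are proved at the ends of Appendices \ref{app:lower} and \ref{app:upper}.
\end{proof}

\subsection{Related work}

Lower bounds for whole families of methods are known for linear estimators \cite{DJ,SWT} and for Gaussian priors \cite{AW}. In those settings, convex non-quadratic penalties are the remedy. The closest work in spirit is that of Celentano and Montanari \cite{CM}, extended to other designs in \cite{TYR}. They bound the performance of convex penalties in least squares regression with random design, when sample size and dimension are proportional. The obstruction found here has a different origin. It occurs with direct observations, it comes from the singularity of the likelihood, and it changes the exponent of the rate.

For Poisson data, near-minimax rates are available from multiscale likelihood methods with non-convex complexity penalties \cite{WN}. Minimax rates for sparse Poisson inverse problems, and convex methods attaining them, are studied in \cite{JRW,LR}. Oh and Willett \cite{OW} report empirical gains in non-Gaussian denoising from regularisers that are non-convex in the intensity. Pouchol and Verdier \cite{PV} explain why unregularised non-negative reconstructions are spiky. We know of no published lower bound for photon counts that separates all convex regularisers from the minimax rate.

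Several of our tools have precedents. Lemma \ref{lem:one} is akin to the ratio inequality for log-optimal portfolios \cite{CT}. Bounding the noise in the dual norm of the total variation is the method of \cite{HR}. Adding a constant to both data and intensities, as in Section \ref{sec:spike}, is the shifted Poisson model, used in \cite{YF} for a different purpose.

\section{Optimal convex regularisers}\label{sec:reg}

From now on, $\Lambda$ is a sufficiently large universal multiple of $\log n$. This section concerns Poisson denoising.

\subsection{Low intensities: letting photons create small spikes}\label{sec:spike}

Lemma \ref{lem:one} forces a response to each photon, but only at the pixel where it landed. We therefore write the estimate as a binned image $u$ plus small spikes. The spikes keep the likelihood away from its singularity, as an offset would.

Let $1/n\le h\le\tau$. We treat two cases together:
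\[
\text{(a)}\ \ \sigma=0\text{ and }b=h;\qquad\qquad\text{(b)}\ \ \sigma=h\le1\text{ and }b\le h.
\]
Let $\ell\ge1$ be the smallest power of two with $\ell^2h\ge1$, and call the dyadic squares of side $\ell$ \emph{cells}. Let $\mathcal U$ be the set of images in $[0,\tau]^n$ that are constant on cells. For $u\ge0$ and integers $y\ge0$, define
\begin{equation}\label{eq:chi}
\chi_y(u)=\frac{u+b+\sqrt{(u+b)^2+4\sigma^2y}}2,\qquad a_y(u)=\frac y{\chi_y(u)},\qquad G(u)=\int_0^u\E_{Y\sim\cP(v)}[a_Y(v)]\,dv,
\end{equation}
with $a_0=0$. With $\lambda=\Lambda^2h^{-1/2}$, the regulariser is
\begin{equation}\label{eq:g1}
g(x)=\min_{u\in\mathcal U}\Big\{\frac{\|x-u\|^2}{2\sigma^2}+\sum_jG(u_j)+\lambda\TV(u)\Big\}-\sum_jx_j .
\end{equation}
The function $G$ is chosen so that the estimating equation for $u$ is unbiased on flat regions.

When $\sigma=0$, the quadratic term stands for the constraint $x=u$, and $G(u)-u=-b\log(1+u/b)$. Case (a) thus amounts to adding $b$ pseudo-counts to every pixel and using a total-variation prior on $\mathcal U$.

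\begin{proposition}\label{prop:up1}
Let $\tau\le n$. In both cases, \eqref{eq:g1} is convex, $f_y^b+g$ has a minimiser for every $y$, and any choice of minimisers satisfies
\[
\sup_{\xs\in\cX_\tau}\E\,\Err(\hx)\le C\Lambda^7\big[(nh)^{-1/2}+\sigma^3\tau^{-2}\big].
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Higher intensities: a convex intensity-dependent weight}

At intensity $u\ge1$, the noise in the gradient of the likelihood has size $u^{-1/2}$. One would like to penalise a jump $d$ by $d/\sqrt u$, but this function is not convex in $(u,d)$. We use a convex substitute. Let $\kappa=C_1\Lambda^2$ and $\varepsilon=C_2\kappa\,\tau^{1/2}n^{-1/8}$, for suitable universal constants $C_1,C_2$, and set
\begin{equation}\label{eq:g2}
g(x)=\kappa\sum_{e=(j,k)}\Phi\big(x_j+x_k+\varepsilon^2,\,|D_ex|\big),\qquad \Phi(u,d)=\max_{\beta>0}\big\{\beta d-\varepsilon u\beta^2+2\varepsilon\log\beta\big\}.
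\end{equation}
Each summand is a supremum of convex functions of $x$, so $g$ is convex. Also $\partial_d\Phi(u,0)=u^{-1/2}$, as desired.

\begin{proposition}\label{prop:up2}
Let $n^{1/4}\le\tau\le n$ and $0\le b\le1$. With $g$ as in \eqref{eq:g2}, $f_y^b+g$ has a minimiser for every $y$, and any choice of minimisers satisfies
\[
\sup_{\xs\in\cX_\tau}\E\,\Err(\hx)\le C\Lambda^8\big[n^{-1/4}\tau^{-1}+(n\tau)^{-1/2}\big].
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Setting the parameters}\label{sec:param}

The upper bound of Theorem \ref{thm:main} follows from three choices. If $\tau\ge n^{1/4}$, the minimum in $\rho$ is its second entry, and we use Proposition \ref{prop:up2}. If $\tau<n^{1/4}$, the second entry exceeds the first. Put $h_*=\min\{\tau,\tau^{4/7}n^{-1/7}\}\in[1/n,1]$, so that
\[
(nh_*)^{-1/2}=\max\{(n\tau)^{-1/2},\,n^{-3/7}\tau^{-2/7}\},\qquad h_*^3\tau^{-2}\le n^{-3/7}\tau^{-2/7}.
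\]
If $b\le h_*$, the minimum is its first entry, and we use case (b) of Proposition \ref{prop:up1} with $h=h_*$. If $b>h_*$, it is the third entry, and we use case (a) with $h=b$.

\section{Conclusion}\label{sec:conc}

For Poisson denoising over $\cX_\tau$, we have determined up to logarithms the best risk attainable by combining the exact likelihood with a convex regulariser. Over a wide range of intensities it is polynomially larger than the minimax risk, and monotone plug-and-play methods do no better. To close the gap one must change the data term or give up monotonicity. The offset of \cite{Mel} is a sufficient change.

These are worst-case asymptotic statements. We have not optimised constants or logarithms and report no experiments, so we make no claim about the size of the effect at practical image sizes. The results concern the posterior mode and not the posterior mean. For blur and binomial noise we have proved a gap but not its exact size, and geometric noise is not treated.

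\appendix

\section{Proofs of the lower bounds}\label{app:lower}

\begin{lemma}\label{lem:assouad}
In Poisson denoising with $1/n\le\tau\le n$, every estimator has worst-case risk at least $c(n\tau)^{-1/2}$ over $\cX_\tau$.
\end{lemma}

\begin{proof}
Let $q$ be the largest power of two not exceeding $(n/\tau)^{1/4}\in[1,L]$, and let $a=\tau q/(2L)$. Consider the images equal to $\tau/2$ or $\tau/2+a$ on each dyadic square of side $q$. Their total variation is at most $2aL^2/q=\tau L$, so they lie in $\cX_\tau$. If two of them differ on one square, the Kullback--Leibler divergence between their data laws is at most $q^2a^2/(\tau/2)\le1/2$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives risk at least $ca^2/\tau^2\ge c(n\tau)^{-1/2}$.
\end{proof}

The next proposition makes the argument after Lemma \ref{lem:one} precise, with an exponentially small failure probability.

\begin{proposition}\label{prop:low1}
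There is a universal constant $C_0$ with the following property. Let $A$ be a blur of radius $w$ and let $\hx$ be as in Lemma \ref{lem:one}. Let $1\le r\le k$ be integers, let $\ell\ge1$ be a power of two, and put $s=(256r\ell^2)^{-1}$. Assume
\[
\ell\ge64w,\qquad\tau\ell^2\ge1,\qquad b\le s,\qquad C_0(k+r^2)\ell^2\le n.
\]
Draw dyadic squares $Q_1,\dots,Q_k$ of side $\ell$ uniformly without replacement, and let $\xs=s+\frac\tau2\mathbf 1_{Q_1\cup\dots\cup Q_k}$. Then, with probability at least $1-6e^{-r/32}$ over $\xs$ and $y$,
\[
\Err(\hx)\ge c\min\{k\ell^2/n,\ s^3/\tau^2\}.
\]
If $k\le L/(2\ell)$, then $\xs\in\cX_\tau$.
\end{proposition}

\begin{proof}
The last assertion holds because $s\le\tau/2$ and $\TV(\xs)\le2\tau k\ell$.

Generate the data photon by photon. Since $A$ is doubly stochastic, the background produces $N\sim\cP(ns)$ \emph{stray} photons at independent uniform pixels, and each square produces $\cP(\tau\ell^2/2)$ photons. In the Poisson model, $y_i$ counts the photons arriving at $i$. In the binomial model, each photon also receives a uniform period in $\{1,\dots,t\}$, and $y_i$ counts the distinct periods seen at $i$. In both models, deleting a photon changes $y$ by at most one in $\ell^1$, and a pixel that receives a photon has $y_i\ge1$.

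\emph{Step 1: two likely events.} Call a stray photon \emph{irregular} if it lands within distance $w$ of a chosen square, or on a pixel hit by an earlier stray photon. Given the squares, $N\le2ns$ and the earlier stray photons, this has probability at most $4k\ell^2/n+2s\le1/32$. Also $ns\ge C_0r/256$. For large $C_0$, Chernoff bounds therefore show that, except with probability $e^{-r}$,
\begin{equation}\label{eq:regular}
r\le ns/2\le N\le2ns\quad\text{and at most $N/16$ stray photons are irregular.}
\end{equation}
When $N\ge r$, let $y^\circ$ be the data left after deleting the last $r$ stray photons and all photons from the last $r$ squares. Put $m=r\tau\ell^2\ge r$. Since $\PP(\cP(m/2)>2m)\le e^{-m}$, except with further probability $e^{-r}$ we have
\begin{equation}\label{eq:close}
\|y-y^\circ\|_1\le3m .
\end{equation}

\emph{Step 2: a dichotomy.} Define the set of pixels that a few photons can make bright,
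\[
U=\{i:\ z_i(y')\ge\tau/4\text{ for some data $y'$ with }\|y'-y^\circ\|_1\le3m\}.
\]
On the event \eqref{eq:close}, the definition of $U$ and Lemma \ref{lem:one}(a) give
\begin{equation}\label{eq:dich}
i\notin U\ \Rightarrow\ z_i(y)<\frac\tau4,\qquad\qquad i\in U,\ y_i\ge1\ \Rightarrow\ z_i(y)\ge\frac{\tau/4}{12m+4}\ge4s .
\end{equation}
Give a stray photon at pixel $i$ the score $\mathbf 1\{z_i(y)\ge4s\}$. Give a square the score equal to the fraction of its pixels with $z_i(y)<\tau/4$.

We use Hoeffding's inequality \cite{Hoef}: the mean of $r$ draws from a population of numbers in $[0,1]$, with or without replacement, deviates from its expectation by $1/8$ or more in a given direction with probability at most $e^{-r/32}$.

Condition on $N$, the first $k-r$ squares and the undeleted photons. This fixes $U$. If $|U|\ge n/2$, then except with probability $e^{-r/32}$, at least a quarter of the last $r$ stray photons land in $U$. If $|U|<n/2$, then at least $3/8$ of the pixels not covered by the first $k-r$ squares lie outside $U$. In that case, except with probability $e^{-r/32}$, so do a quarter of the pixels of the last $r$ squares. By \eqref{eq:dich}, either the last $r$ stray photons or the last $r$ squares have mean score at least $1/4$.

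\emph{Step 3: exchangeability.} Relabelling the stray photons, or the squares together with their photons, changes neither the joint law nor $y$. Hence, given the unordered scores, the last $r$ scores of each kind are a uniform sample without replacement. Except with probability $2e^{-r/32}$, neither sample mean exceeds its population mean by $1/8$. Adding up the exceptions, with probability at least $1-6e^{-r/32}$, \eqref{eq:regular} holds and one of the two populations has mean score at least $1/8$.

If it is the squares, they contain at least $k\ell^2/8$ pixels with $(A\hx)_i<\tau/4$. In each square, all but at most $4w\ell\le\ell^2/16$ pixels have $(A\xs)_i\ge\tau/2$. Hence $\|A(\hx-\xs)\|^2\ge k\ell^2\tau^2/256$.

If it is the stray photons, at least $N/16\ge ns/32$ of them have score one and are not irregular. They occupy distinct pixels with $(A\xs)_i=s$ and $(A\hx)_i\ge4s-b\ge3s$. Hence $\|A(\hx-\xs)\|^2\ge ns^3/8$.

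A doubly stochastic matrix has operator norm at most one, so the claim follows.
\end{proof}

For backgrounds of at least one photon per pixel we use part (b) of the lemma.

\begin{proposition}\label{prop:low2}
There is a universal constant $C_3\ge2$ such that, in Poisson denoising with $b\le1\le s\le\tau/C_3$, every monotone estimator has worst-case risk at least $c\min\{s/\tau^2,\,1/(sL)\}$ over $\cX_\tau$.
\end{proposition}

\begin{proof}
Let $k=L/2$. Choose a uniform set $S$ of $k-1$ pixels and a uniform pixel $j\notin S$. Put $x=s+\frac\tau2\mathbf 1_S$ and $x'=s+\frac\tau2\mathbf 1_{S\cup\{j\}}$. Both images lie in $\cX_\tau$. Let $y\sim\cP(x)$, and obtain $y'\sim\cP(x')$ by adding an independent $\cP(\tau/2)$ variable to $y_j$. Write $m=s+\tau/2$. By the central limit theorem and compactness,
\[
p=\inf_{s\ge1}\PP\big(\cP(s)\ge s+4\sqrt s\big)>0 .
\]

If $\E(\hx_j(y)-s)^2>ps/4$, then the average risk at $x$ is at least $cs/\tau^2$, because $j$ is uniform among at least $n/2$ pixels.

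Otherwise, by Chebyshev's inequality, with probability at least $p/2$ we have simultaneously
\[
y_j\ge s+4\sqrt s,\qquad z_j(y)\le s+2\sqrt s,\qquad y_j'\le m+2\sqrt{\tau/p}.
\]
On this event, Lemma \ref{lem:one}(b) gives
\[
\hx_j(y')\le y_j'\frac{z_j(y)}{y_j}\le\big(m+2\sqrt{\tau/p}\big)\Big(1-\frac2{5\sqrt s}\Big)\le m-\frac\tau{10\sqrt s},
\]
provided $C_3\ge400/p$. Given $x'$ and $y'$, the pixel $j$ is uniform among the $k$ bright pixels. So the average risk at $x'$ is at least $ck/(ns)\ge c/(sL)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $T$ be the minimum appearing in $\rho$. By Lemma \ref{lem:assouad}, it suffices to bound the risk below by $cT$. Put $\ell_0=\min\{n^{1/14}\tau^{-2/7},b^{-1/2}\}$. Then $T\le\ell_0/L$ and $\ell_0\le L$. Let $B$ be a large universal constant.

Suppose $\ell_0\ge B\max(1,\tau^{-1/2})$. Take $r=80$, the power of two $\ell\in(\ell_0/B,2\ell_0/B]$, and $k=L/(2\ell)$. For large $B$, all hypotheses of Proposition \ref{prop:low1} hold with $w=0$, and $6e^{-r/32}<1/2$. The risk is therefore at least $c\min\{\ell_0/L,\ \ell_0^{-6}\tau^{-2}\}$. This equals $c\ell_0/L$, because $\ell_0^7\le L\tau^{-2}$.

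Suppose $\ell_0<B\max(1,\tau^{-1/2})$. If $\tau\le C_3^4$, then $T\le C(n\tau)^{-1/2}$ and Lemma \ref{lem:assouad} suffices. Otherwise $n\ge\tau>C_3^4$ and $T\le C\min\{1/L,\ n^{-1/4}\tau^{-1}\}$. Proposition \ref{prop:low2} with $s=\max(1,\tau n^{-1/4})$ gives this last rate.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:tune}]
Take $r=\lceil32\log(12K)\rceil$, a power of two $\ell$ within a factor two of $(L/r^3)^{1/7}$, and $k=L/(2\ell)$. Since $r\le Cn^{1/7}$, we have $cn^{1/98}\le\ell\le2n^{1/14}$. So the hypotheses of Proposition \ref{prop:low1} hold for $n\ge n_0$. The random image there does not depend on the estimator. By a union bound, with probability at least $1/2$ all $K$ errors are at least
\[
c\min\{\ell/L,\ (r\ell^2)^{-3}\tau^{-2}\}\ge c_\tau(nr)^{-3/7}.\qedhere
\]
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

For a dyadic square $Q$, let $q(Q)$ be its side and $Q^+$ its parent, and write $\xi(Q)=\sum_{j\in Q}\xi_j$. Let $P_q$ be the operator that averages over dyadic squares of side $q$.

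\begin{lemma}\label{lem:dyadic}
For all $v,\xi\in\R^n$ and dyadic side lengths $q$ and $q_0\le q_1$, we have $\|v-P_qv\|_1\le4(q-1)\TV(v)$, $\TV(P_qv)\le4\TV(v)$, and
\begin{equation}\label{eq:flow}
|\langle\xi,P_{q_0}v-P_{q_1}v\rangle|\le\sum_e|D_ev|\sum_{\substack{Q:\ e\subset Q^+\\ q_0\le q(Q)<q_1}}\frac{|\xi(Q)|}{q(Q)} .
\end{equation}
The inner sum has at most four terms of each side length.
\end{lemma}

\begin{proof}
Let $v_Q$ be the mean of $v$ on $Q$, and let $\TV_S$ be the variation over edges inside $S$. For adjacent squares $Q,Q'$ of side $q$, join corresponding pixels by $q^2$ straight paths. Each edge is used at most $q$ times, so $|v_Q-v_{Q'}|\le\TV_{Q\cup Q'}(v)/q$. Summing over adjacent pairs gives the second claim. Comparing $Q$ with its three siblings gives $|v_Q-v_{Q^+}|\le\TV_{Q^+}(v)/q$. Now $P_qv-P_{2q}v$ equals $v_Q-v_{Q^+}$ on $Q$, so the other two claims follow by telescoping.
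\end{proof}

We also use a concentration inequality of Wu \cite[Proposition 3.1]{Wu}. Let $y\sim\cP(\xs)$. Suppose that increasing $y_j$ by one changes $H(y)$ by at most $\alpha_j\le\alpha$, and that $\sum_j\xs_j\alpha_j^2\le V$. Then $\PP(|H-\E H|>u)\le2\exp(-\frac u{2\alpha}\log(1+\frac{\alpha u}V))$. In particular,
\begin{equation}\label{eq:conc}
|H-\E H|\le C\big(\sqrt{V\log n}+\alpha\log n\big)\quad\text{with probability at least }1-n^{-12}.
\end{equation}

\begin{lemma}\label{lem:G}
In both cases of Section \ref{sec:spike}, the functions \eqref{eq:chi} have the following properties.
\begin{enumerate}
\item[(i)] The sequence $y\mapsto a_y(u)$ is non-decreasing and concave, with increments at most $2/(u+h)$.
\item[(ii)] For $y\ge1$, $-a_y'(u)\ge\frac12\,y\,(u+h+\sigma\sqrt y)^{-2}$.
\item[(iii)] For $u>0$, $G''(u)\ge\frac1{24}h^2(u+h)^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
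In case (a), $a_y=y/(u+h)$ and $G''=h/(u+h)^2$, so all claims are clear.

In case (b), put $S_y=\sqrt{(u+b)^2+4\sigma^2y}$. Then
\[
\chi_y(\chi_y-u-b)=\sigma^2y,\qquad\chi_y'=\frac{\chi_y}{S_y}\ge\frac12,\qquad\chi_{y+1}-\chi_y=\frac{2\sigma^2}{S_y+S_{y+1}} .
\]
Hence $a_y=(\chi_y-u-b)/\sigma^2$ is increasing and concave in $y$. Its first increment is $1/\chi_1\le1/\max(u,h)$, which proves (i). Part (ii) follows from $-a_y'=y\chi_y'/\chi_y^2$ and $\chi_y\le u+h+\sigma\sqrt y$.

For (iii), let $Y\sim\cP(u)$. We use the identities $\E[YH(Y)]=u\E H(Y+1)$ and $\frac d{du}\E H(Y)=\E[H(Y+1)-H(Y)]$. They give $G'(u)=\E[u/\chi_{Y+1}]$, and then
\[
G''(u)=\E\frac{\chi_{Y+1}-u\chi_{Y+1}'}{\chi_{Y+1}^2}-\E\Big[Y\Big(\frac1{\chi_Y}-\frac1{\chi_{Y+1}}\Big)\Big].
\]
Since $\chi_y-u\chi_y'\ge\chi_y(S_y-u-b)/S_y=2\sigma^2y/S_y$, we obtain
\[
G''(u)\ge2\sigma^2\,\E\Big[\frac1{\chi_{Y+1}}\Big(\frac{a_{Y+1}}{S_{Y+1}}-\frac{a_Y}{S_Y+S_{Y+1}}\Big)\Big].
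\]
We have $a_0=0$, $a_y\le a_{y+1}$, and $S_y\ge S_{y+1}/2$ for $y\ge1$. So the subtracted fraction is at most $2/3$ of the first. Using $S_y\le2\chi_y$, we get $G''\ge\frac13\sigma^2\,\E\chi_{Y+1}^{-3}$. Finally, $\E\chi_{Y+1}\le u+h+h\sqrt{u+1}\le2(u+h)$ because $h\le1$. Jensen's inequality gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:up1}]
By Lemma \ref{lem:G}(iii), the expression minimised in \eqref{eq:g1} is jointly convex in $(x,u)$, so $g$ is convex. Minimising first over $x$ shows that the minimisers of $f_y^b+g$ are given by
\begin{equation}\label{eq:spike}
\hx_j=\chi_{y_j}(\hat u_j)-b=\hat u_j+\sigma^2a_{y_j}(\hat u_j),\qquad\text{so that}\quad0\le\hx_j-\hat u_j\le\sigma\sqrt{y_j}.
\end{equation}
Here $\hat u$ minimises $F+\lambda\TV$ over the compact set $\mathcal U$, where $F$ is separable and
\[
\partial_jF(u)=G'(u_j)-a_{y_j}(u_j).
\]
Put $s=P_\ell\xs\in\mathcal U$, $\bar y=P_\ell y$, $v=\hat u-s$, and $\xi_j=a_{y_j}(s_j)-\E a_{y_j}(s_j)$. Within one cell we drop the index from $s,\bar y,\hat u,v$, and write $\avg$ for the mean over the cell. By Lemma \ref{lem:dyadic},
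\begin{equation}\label{eq:approx}
\TV(s)\le4\tau L,\qquad\|\xs-s\|_1\le8\tau Lh^{-1/2},\qquad\|\xs-s\|^2\le8\tau^2Lh^{-1/2}.
\end{equation}

\emph{Step 1: a likely event.} Let $Q$ be a dyadic square with $q(Q)\ge\ell\ge h^{-1/2}$. By Lemma \ref{lem:G}(i), \eqref{eq:conc} applies to $\xi(Q)$ with $\alpha=2/h$ and $V=q(Q)^2/h$. Indeed, $Q$ is a union of cells, so
\[
\sum_{j\in Q}\frac{4\xs_j}{(s_j+h)^2}=\sum_{j\in Q}\frac{4s_j}{(s_j+h)^2}\le\frac{q(Q)^2}h .
\]
Apply \eqref{eq:conc} also to the photon count of each cell, recalling that $\ell^2h\ge1$. With probability at least $1-n^{-10}$, for all such $Q$ and all cells,
\begin{equation}\label{eq:good}
|\xi(Q)|\le\Lambda q(Q)h^{-1/2},\qquad\Lambda^{-1}(s+h)\le\bar y+h\le\Lambda(s+h).
\end{equation}
By \eqref{eq:spike} and $\sigma\le\tau$, we always have $\Err(\hx)\le2+2\|y\|_1/n$. By Cauchy--Schwarz, the complement of \eqref{eq:good} contributes at most $Cn^{-4}$ to the risk. Assume \eqref{eq:good} from now on. Since $v=P_\ell v$, inequality \eqref{eq:flow} with $q_0=\ell$ and $q_1=L$ gives
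\begin{equation}\label{eq:noise}
\langle\xi,v\rangle\le\lambda\TV(v)+\Lambda h^{-1/2}\|v\| ,
\end{equation}
where the last term bounds $\langle\xi,P_Lv\rangle$.

\emph{Step 2: curvature.} Fix a cell and let $\Psi(u)=G'(u)-\avg a_{y_j}(u)$, a non-decreasing function of $u\ge0$. In case (b) we have $\ell^2h\le4$. So in both cases $\sigma\sqrt{y_j}\le2\sqrt{h\bar y}\le2\sqrt\Lambda(s+h)$. For $0<u\le2s+h$, Lemma \ref{lem:G} gives
\[
\Psi'(u)\ge\frac{ch^2}{(s+h)^3}+\frac{c\bar y}{\Lambda(s+h)^2}\ge\frac c{\Lambda^2(s+h)} .
\]
For the last step, use the first term if $s+h\le2\Lambda h$. Otherwise \eqref{eq:good} gives $\bar y\ge(s+h)/(2\Lambda)$, and we use the second. It follows that
\[
(\Psi(\hat u)-\Psi(s))\,v\ge\frac{c\,|v|\min(|v|,s+h)}{\Lambda^2(s+h)}\ge\frac{c\,v^2}{\Lambda^2(\hat u+s+h)}.
\]
Summing over pixels,
\begin{equation}\label{eq:curv}
\langle\nabla F(\hat u)-\nabla F(s),v\rangle\ge c\Lambda^{-2}\cD,\qquad\text{where}\quad\cD=\sum_j\frac{v_j^2}{\hat u_j+s_j+h}\ge\frac{\|v\|^2}{3\tau}.
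\end{equation}

\emph{Step 3: bias.} Fix a cell and let $m(\mu)=\E_{Y\sim\cP(\mu)}a_Y(s)$. By Lemma \ref{lem:G}(i), $m$ is concave and $2/(s+h)$-Lipschitz. By construction, $G'(s)=m(s)$. Hence $\Psi(s)=\delta-\avg\xi_j$, where
\[
0\le\delta=m(s)-\avg m(\xs_j)\le\frac{2\avg|\xs_j-s|}{s+h}.
\]
Since $-v\le s$, we have $-\delta v\le2\avg|\xs_j-s|$. Therefore
\[
-\langle\nabla F(s),v\rangle\le\langle\xi,v\rangle+2\|\xs-s\|_1 .
\]
Optimality of $\hat u$ gives $\langle\nabla F(\hat u),v\rangle\le\lambda(\TV(s)-\TV(\hat u))$. Combining these two bounds with \eqref{eq:noise} and \eqref{eq:curv},
\[
c\Lambda^{-2}\cD\le2\lambda\TV(s)+\Lambda\sqrt{3\tau\cD/h}+2\|\xs-s\|_1 .
\]
By \eqref{eq:approx} and $h^{-1/2}\le L$, we conclude that
\begin{equation}\label{eq:uhat}
\cD\le C\Lambda^6\tau Lh^{-1/2},\qquad\|\hat u-\xs\|^2\le C\Lambda^6\tau^2Lh^{-1/2}.
\end{equation}
This proves case (a), where $\hx=\hat u$.

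\emph{Step 4: the spikes in case (b).} On cells with $\hat u\ge s/2$, \eqref{eq:spike} and Lemma \ref{lem:G}(i) give $\hx_j-\hat u_j\le4h^2y_j/(s+h)$. On any cell, $\xs_j\le\ell^2s$, so
\[
\E\avg y_j^2=s+s^2+\avg\xs_j(\xs_j-s)\le s+s^2+\ell^2s\avg|\xs_j-s| .
\]
Using $h\le1$ and $\ell^2h\le4$, the expected contribution of these cells to $\|\hx-\hat u\|^2$ is at most $C(nh^3+h^2\|\xs-s\|_1)$.

On cells with $\hat u<s/2$, we use $\avg(\hx_j-\hat u_j)^2\le h^2\bar y\le\Lambda h^2(s+h)$. On such a cell, either $s\le h$ or $s\le10v^2/(\hat u+s+h)$. So these cells contribute at most $C\Lambda(nh^3+h^2\cD)$.

Finally, $h^2\le\tau$. Insert \eqref{eq:approx} and \eqref{eq:uhat}, and divide by $n\tau^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:up2}]
\emph{Step 1: the optimality condition.} For $x\in\R^n_+$ and $e=(j,k)$, write $u_e=x_j+x_k+\varepsilon^2$ and $d_e=|D_ex|\le u_e$. The maximiser $\beta_e$ in \eqref{eq:g2} solves $u_e\beta_e^2=1+d_e\beta_e/(2\varepsilon)$. Therefore
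\begin{equation}\label{eq:beta}
\sqrt{u_e}\le\beta_eu_e\le\sqrt{u_e}+\frac{d_e}{2\varepsilon},\qquad\beta_e\le\frac3{2\varepsilon},\qquad\varepsilon\beta_e^2u_e\le\varepsilon+\frac{d_e}\varepsilon .
\end{equation}
Formula \eqref{eq:g2} defines a finite convex function on a neighbourhood of $\R^n_+$. Each subgradient $p$ at $x$ satisfies
\begin{equation}\label{eq:sub}
\langle p,\eta\rangle=\kappa\sum_{e=(j,k)}\big[\beta_e\zeta_eD_e\eta-\varepsilon\beta_e^2(\eta_j+\eta_k)\big]\qquad\text{for all }\eta\in\R^n,
\end{equation}
where $|\zeta_e|\le1$ and $\zeta_eD_ex=d_e$. As $\tau\ge n^{1/4}$, we have $\kappa/\varepsilon\le1/C_2$. Hence $\|p\|_\infty\le15\kappa/\varepsilon\le1/2$ for large $C_2$. In particular, $f_y^b+g$ is coercive and has a minimiser.

From now on, $x=\hx$. For some subgradient $p$, we have $y_j=(x_j+b)(1+p_j)$ if $x_j>0$, and $y_j\le b(1+p_j)$ if $x_j=0$. In either case,
\begin{equation}\label{eq:kkt}
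|y_j-x_j-x_jp_j|\le2 .
\end{equation}
Put $v=x-\xs$ and $\xi=y-\xs$, and let $xv$ be the pointwise product. Multiplying by $v_j$ and summing gives
\begin{equation}\label{eq:basic}
\|v\|^2\le\langle\xi,v\rangle-\langle p,xv\rangle+2\sqrt n\,\|v\| .
\end{equation}

\emph{Step 2: a likely event.} By \eqref{eq:conc}, with probability at least $1-n^{-10}$, all dyadic squares satisfy
\begin{equation}\label{eq:good2}
|\xi(Q)|\le\Lambda\big(\sqrt{\xs(Q)}+1\big).
\end{equation}
Since $x_j\le2y_j+4$ always, the complement contributes at most $Cn^{-5}$ to the risk. Assume \eqref{eq:good2}. For single pixels it gives $|\xi_j|\le(\xs_j+\varepsilon^2)/2$. Together with \eqref{eq:kkt}, this shows that $u_e$ and $u_e^\star=\xs_j+\xs_k+\varepsilon^2$ agree up to a universal factor, independent of $C_1$ and $C_2$.

\emph{Step 3: the penalty.} We have $D_e(xv)=\frac12(u_e-\varepsilon^2)D_ev+\frac12(v_j+v_k)D_ex$. Substituting in \eqref{eq:sub} and using \eqref{eq:beta},
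\[
\langle p,xv\rangle\ge\frac\kappa2\sum_e\sqrt{u_e}\,\zeta_eD_ev-C\kappa\sum_{e=(j,k)}\Big(\varepsilon+\frac{d_e}\varepsilon\Big)(|v_j|+|v_k|).
\]
Here $\zeta_eD_ev\ge|D_ev|-2|D_e\xs|$. Also $\|d\|\le\tau\sqrt L+3\|v\|$, because $\sum_e|D_e\xs|^2\le\tau\TV(\xs)$. Thus
\begin{equation}\label{eq:pen}
-\langle p,xv\rangle\le-c\kappa\sum_e\sqrt{u_e^\star}\,|D_ev|+C\kappa\sqrt{\tau+\varepsilon^2}\,\tau L+C\kappa\|v\|\Big(\varepsilon\sqrt n+\frac{\tau\sqrt L+\|v\|}\varepsilon\Big).
\end{equation}

\emph{Step 4: the noise.} Let $R$ be the largest power of two not exceeding $n^{1/4}$. By \eqref{eq:good2}, $\|P_R\xi\|\le C\Lambda\sqrt{n\tau}/R$. If $e=(j,k)\subset Q^+$ and $q=q(Q)$, then
\[
\xs(Q)\le4q^2(P_{2q}\xs)_j\le4q^2\big(u_e^\star+|(P_{2q}\xs-\xs)_j|\big).
\]
Apply \eqref{eq:flow} with $q_0=1$ and $q_1=R$, followed by Cauchy--Schwarz. With $q$ running over powers of two,
\[
\langle\xi,v\rangle\le C\Lambda^2\sum_e\sqrt{u_e^\star}\,|D_ev|+C\Lambda\|v\|\Big(\sum_{q\le R}\|P_q\xs-\xs\|_1^{1/2}+\frac{\sqrt{n\tau}}R\Big).
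\]
By Lemma \ref{lem:dyadic}, the bracket is at most $C(\sqrt{R\tau L}+\sqrt{n\tau}/R)\le C\sqrt\tau\,n^{3/8}$.

Insert this bound and \eqref{eq:pen} in \eqref{eq:basic}. Choose $C_1$ so large that the two sums over edges have a non-positive total. Then choose $C_2$ so large that the term $C\kappa\|v\|^2/\varepsilon$ is at most $\|v\|^2/2$. With the given value of $\varepsilon$, what remains is
\[
\|v\|^2\le C\kappa^2\tau^{3/2}L+C\kappa^2\sqrt\tau\,n^{3/8}\|v\| .
\]
Hence $\|v\|^2\le C\Lambda^8(\tau^{3/2}L+\tau n^{3/4})$. Dividing by $n\tau^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:tune}]
Here constants depend on $\tau$ and $w$. Comparing $\xs$ with its periodic shifts by at most $w$ gives $\|A\xs-\xs\|_1\le CL$. Hence $\TV(A\xs)\le CL$ and $\|A\xs-\xs\|^2\le CL$.

The mean of $y$ is $m=\varphi(A\xs)$, where $\varphi(z)=z$ or $\varphi(z)=t(1-e^{-z/t})$. On $[0,\tau]$ we have $e^{-\tau}\le\varphi'\le1$, so $\TV(m)\le CL$. Let $\xi=y-m$. By Bernstein's inequality, with probability at least $1-1/n$, all dyadic squares satisfy $|\xi(Q)|\le C\Lambda q(Q)$. On this event, \eqref{eq:flow} gives $\langle\xi,v\rangle\le\lambda\TV(v)+C\Lambda\|v\|$ for all $v$, with $\lambda=C\Lambda^2$.

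Let $\hat m$ minimise $\frac12\|y-u\|^2+\lambda\TV(u)$ over $u\in\R^n$. By optimality, on the same event,
\[
\|\hat m-m\|^2\le\langle\xi,\hat m-m\rangle+\lambda\big(\TV(m)-\TV(\hat m)\big)\le2\lambda\TV(m)+C\Lambda\|\hat m-m\|.
\]
Thus $\|\hat m-m\|^2\le C\Lambda^2L$. Clip $\hat m$ to $\varphi([0,\tau])$ and apply $\varphi^{-1}$. The resulting estimate has error at most $C\Lambda^2/L$ on this event, and at most one otherwise.
\end{proof}

\end{document}
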